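\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Hashing and Purification of Arbitrary Multi-partite States with GHZ States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two multi-partite hashing protocols that need no stabilizer structure. They act on asymptotically many independent copies of a known finite-dimensional $N$-party state $\rho$, using local operations, classical communication and GHZ states. (a) If the largest eigenvalue of $\rho$ is $1-\eps>1/2$, its eigenvector is recovered with yield $1-2\eps$ from $\eps\log(8e/\eps)$ GHZ states per copy, whatever $N$ and the dimension. For every entangled eigenvector, the leading term of this cost is optimal for worst-case noise at yield $1-O(\eps)$. (b) At any noise level, $2S(\rho)$ GHZ states per copy turn $\rho$ into its purification, with the reference held by one party, and hence into any of its pure-state ensembles. For the purification, no factor below $2$ works for all $N$, although $1$ suffices for two parties. We deduce that, without any extra entanglement, the optimal yield of every genuinely multi-partite entangled pure state under weak white noise is $1-\Theta(\eps\log(1/\eps))$. We also obtain conference key and secret sharing rates for honest parties.
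\end{abstract}

\section{Introduction}

Entangled states pick up noise when they are distributed, and one would like to know how much it costs to remove that noise. For Bell pairs, the breeding and hashing protocols \cite{BBPSSW,BDSW} pay one perfect pair per bit of entropy. Maneva and Smolin \cite{MS} carried hashing over to Greenberger-Horne-Zeilinger (GHZ) states. Chen and Lo \cite{CL} improved their yield, extended it to Calderbank-Shor-Steane (CSS) states, and applied it to conference key agreement and secret sharing. Further protocols cover graph states and all stabilizer states \cite{DAB,HDD,KMBD,GKV}. They all locate errors by measuring stabilizers of the target.

A general state has no such stabilizers. Recurrence protocols exist for special families, such as the W state \cite{MB} and hypergraph states \cite{VG}. One can also distill standard states and rebuild the target from them. But multi-partite conversions are in general irreversible \cite{LPSW}, so this can waste a constant fraction of the copies even without noise.

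Here we show that the cost of removing noise is bounded in terms of the noise alone, for {\it every} state. Throughout, the parties hold asymptotically many independent copies of a known finite-dimensional state.

The closest general results we know concern continuity. Vrana \cite{Vrana} bounds the variation of asymptotic entanglement measures between nearby multi-partite pure states, by an amount depending on the dimension and the number of parties. Schmitt and Sutter \cite{SS} convert a bipartite mixed state into a nearby one at a cost controlled by their distance. Our costs depend only on the spectrum of the input and apply to any number of parties. They come with lower bounds that match them in the senses stated below.

Several ingredients are borrowed. Purification by symmetrization and by repeated swap tests is due to \cite{Barenco,Childs}. Permuting distant copies under a shared quantum control appears in \cite{HL,MPD}, and the one-ebit swap test is analyzed in \cite{ZZWB}. We also use distributed quantum search \cite{BCW} and the random purification channel of Tang, Wright and Zhandry \cite{TWZ}.

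The plan is as follows. Section~II collects the subroutines. In Section~III, we hash with swaps in place of stabilizers. An eigenvector of weight $1-\eps>1/2$ is recovered with yield $1-2\eps$ at a cost of $\eps\log(8e/\eps)$ GHZ states per copy. For each entangled target and worst-case noise, this cost is optimal to leading order at such yields. In Section~IV, we turn an arbitrary state $\rho$ into its purification at cost $2S(\rho)$, and prove that $2$ is the best factor independent of the number of parties. In Section~V, we remove the external supply of GHZ states and turn to cryptography. For example, a three-qubit W state with white noise has yield at least $0.79$ at fidelity $0.99$, and at least $0.97$ at fidelity $0.999$.

\section{Subroutines using GHZ states}

There are $N\ge2$ parties, the first of whom is Alice. Their joint system $A=A_1\cdots A_N$ has dimension $D$. LOCC means finitely many rounds of local operations and classical communication. Logarithms are binary, $S$ is the von Neumann entropy and $h$ is the binary entropy. We write $\psi=\proj{\psi}$, and $G$ denotes the $N$-party GHZ state $(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$. Closeness of states is measured in trace distance.

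{\bf Cost and yield:} We write
\[
\rho+rG\to y\psi
\]
if LOCC can map $\rho^{\otimes n}\otimes G^{\otimes m_n}$ to within $o(1)$ of $\psi^{\otimes k_n}$, with $\limsup m_n/n\le r$ and $\liminf k_n/n\ge y$. A sum on the right denotes several targets produced together. The {\it yield} $Y(\rho,\psi)$ is the supremum of the $y$ attainable with $m_n=0$, and $g(\rho)=Y(\rho,G)$.

\subsection{Three standard operations}

\begin{enumerate}
\item {\it Teleportation.} A GHZ state gives a Bell pair between any two parties. So $\ell=\sum_j\lceil\log\dim A_j\rceil$ GHZ states suffice to bring one copy of $A$ to Alice, or to distribute one from her.

\item {\it Controlled product unitaries.} With $m$ GHZ states, Alice can copy an $m$-qubit register to all parties in the computational basis, $\ket c\mapsto\ket c^{\otimes N}$. Each party applies a unitary controlled by $c$. The other parties then measure their control qubits along $X$, and Alice corrects the signs. This implements $\sum_c\proj c\otimes U_1^{c}\otimes\cdots\otimes U_N^{c}$.

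\item {\it Parity measurement.} Let $V=V_1\otimes\cdots\otimes V_N$ be a product of Hermitian unitaries. Alice controls $V$ by a qubit in the state $\ket+$ and measures that qubit along $X$. For one GHZ state, this implements the measurement with Kraus operators $(I\pm V)/2$.
\end{enumerate}

\subsection{Removal of sparse errors}

The {\it mean error} of a state $\omega$ of $n$ copies of $A$, relative to $\psi$, is $1-\frac1n\sum_i\Tr(\omega_i\psi)$, where $\omega_i$ is the $i$th marginal.

{\bf Claim~1}: Fix $\psi$. Suppose that the parties hold $n$ arbitrarily correlated copies with mean error at most $\eta$, where $\eta=\eta(n)\to0$. Then LOCC and $o(n)$ GHZ states bring them to within $o(1)$ of $\psi^{\otimes n}$.

{\it Proof}: For $x\in\{0,1\}^n$, let $P_x$ be the product projector whose $i$th factor is $\psi$ if $x_i=0$ and $I-\psi$ if $x_i=1$. We call $x$ the error pattern.

Consider a block of at most $L$ copies. Controlled by an index $\ket i$ held by Alice, the parties swap copy $i$ into a blank register. They teleport that register to Alice, who applies $2\psi-I$. They then teleport it back and undo the swap. On the range of $P_x$ this is the query $\ket i\mapsto(-1)^{x_i}\ket i$, and it costs $2\lceil\log L\rceil+2\ell$ GHZ states. For $2\ell$ GHZ states they can also check a chosen copy, by measuring $\{\psi,I-\psi\}$.

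Quantum search \cite{BBHT} uses $O(\sqrt L)$ queries and checks. It never flags a block without errors, and it flags any other block with probability at least $1/2$. The parties search every block and replace each flagged block by perfect copies sent from Alice. The Kraus operators of the search are linear combinations of the $P_x$. Hence the outcomes and the new error pattern are distributed as if $x$ had been measured at the start. In particular, the expected number of errors is at least halved.

Put $\eta_t=2^{-t}\eta$. For each $t=0,1,\ldots$ with $\eta_t\ge n^{-3/2}$, run this procedure with $L_t=\lceil\eta_t^{-1/2}\rceil\le n$. Stage $t$ has at most $2n/L_t$ blocks, of which at most $\eta_tn$ are flagged on average. Its expected cost is therefore at most
\[
O\big(nL_t^{-1/2}(\log L_t+\ell)\big)+\ell L_t\eta_tn=O(n\eta_t^{1/5}).
\]
The sum over $t$ is $O(n\eta^{1/5})$. By Markov's inequality, a supply of $\lceil n\eta^{1/10}\rceil$ GHZ states runs out with probability $O(\eta^{1/10})$. After the last stage, the expected number of errors is below $n^{-1/2}$. Thus the final pattern is zero with probability $1-o(1)$. This probability is the fidelity with $\psi^{\otimes n}$.~Q.E.D.

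Consequently, to prove $\rho+rG\to y\psi$ it is enough to find, for each $\gamma>0$ and all large $n$, a protocol that uses at most $(r+\gamma)n$ GHZ states and outputs at least $(y-\gamma)n$ copies with mean error at most $\gamma$. One lets $\gamma$ tend to zero slowly and applies Claim~1.

\section{Hashing without stabilizers}

\subsection{The swap hashing protocol}

Whatever $\psi$ is, $\ket\psi\ket\psi$ is a $+1$ eigenstate of the swap of the two copies. This swap is a product of local swaps, so it can play the role of a stabilizer generator. One round acts as follows on a pile of $k$ copies of $\rho$. Put $q=(1-\Tr\rho^2)/2$ and fix a small $\gamma>0$.

\begin{enumerate}
\item Arrange the copies in pairs. Let $V_i$ be the swap of pair $i$, with eigenvalue $(-1)^{b_i}$.
\item Choose $\lceil(h(q)+\gamma)k/2\rceil$ independent uniformly random sets $J$ of pairs. For each, measure $\prod_{i\in J}V_i$ with one GHZ state. Infer the string $b$ from these parities.
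\item Keep the first $k'=\lfloor(1-q-\gamma)k/2\rfloor$ pairs with $b_i=0$. Put their first members in one new pile and their second members in another.
\end{enumerate}

The swap $V$ commutes with $\rho\otimes\rho$. Hence the input is a mixture, over independent bits $b_i$ with $\Pr[b_i=1]=q$, of states that step~2 does not disturb. Two different strings have the same random parity with probability $1/2$. As in \cite{BDSW}, a union bound over typical strings shows that $b$ is found with probability $1-o(1)$. With probability $1-o(1)$ it also has at least $k'$ zeros.

Given $b$, the kept pairs are independent, each in the state proportional to $(I+V)(\rho\otimes\rho)$. So the reduced state of each new pile is within $o(1)$ of $\rho'^{\otimes k'}$, where
\begin{equation}
\rho'=\frac{\rho+\rho^2}{2(1-q)}.\label{update}
\end{equation}
The two piles are correlated. We process them separately from now on, so their correlations have no effect on the reduced state of any later pile.

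{\bf Claim~2}: Let $\psi$ be an eigenvector of $\rho$ with eigenvalue $1-\eps$, where $0<\eps<1/2$. Then
\begin{equation}
\rho+\Big(\eps\log\frac{8e}{\eps}\Big)G\ \to\ (1-2\eps)\,\psi .\label{weak}
\end{equation}

{\it Proof}: Run a fixed number $T$ of rounds, each on every current pile. Let $\rho_t$ be the $t$th iterate of (\ref{update}), with $\rho_0=\rho$ and $q_t=(1-\Tr\rho_t^2)/2$. As $n\to\infty$ and then $\gamma\to0$, the surviving fractions of copies are $y_0=1$ and $y_{t+1}=y_t(1-q_t)$. The cost per input copy is
\[
r_T=\sum_{t<T}y_th(q_t)/2 .
\]

The vector $\psi$ remains an eigenvector of $\rho_t$. Let $1-\eps_t$ be its eigenvalue, and let $u_t\le\eps_t^2$ be the sum of the squares of the other eigenvalues. Then
\[
q_t=\eps_t-\frac{\eps_t^2+u_t}{2}\le\eps_t-u_t,\qquad
\eps_{t+1}=\frac{\eps_t+u_t}{2(1-q_t)} .
\]
The inequality $\eps_{t+1}\le\eps_t$ is equivalent to $u_t\le\eps_t(1-\eps_t)$, which holds when $\eps_t\le1/2$. So $\eps_t\le\eps$ for all $t$.

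Put $f_t=y_t\eps_t$ and $a_t=y_tq_t/2$. These count, per input copy, the remaining errors and the rejected pairs. We have
\begin{align*}
f_{t+1}&=y_t(\eps_t+u_t)/2\le\tfrac34f_t,\\
a_t&\le y_t(\eps_t-u_t)/2=f_t-f_{t+1}.
\end{align*}
Since $f_0=\eps$, summation gives
\begin{equation}
\sum_ta_t\le\eps,\qquad\sum_tta_t\le\sum_{t\ge1}f_t\le3\eps.\label{sums}
\end{equation}
Hence $y_T=1-2\sum_{t<T}a_t\ge1-2\eps$. The mean error $\eps_T=f_T/y_T$ tends to zero as $T\to\infty$.

For the cost, we use $h(q)\le q\log(e/q)$, $q_t\ge2a_t$, and $a\log(e\beta/a)\le\beta\log e$ for $a,\beta>0$. With $\beta_t=\eps2^{-t-1}$, they give
\[
\frac{y_th(q_t)}2\le a_t\log\frac{e}{2a_t}
\le\beta_t\log e+a_t\Big(t+\log\frac1\eps\Big).
\]
By (\ref{sums}), $r_T\le\eps\log e+3\eps+\eps\log(1/\eps)=\eps\log(8e/\eps)$ for every $T$. Claim~1 completes the proof.~Q.E.D.

\subsection{Optimality at low noise}

Split the parties into two groups across which $\psi$ is entangled. Let $\ket\psi=\sum_i\sqrt{\lambda_i}\ket{ii}$ be the Schmidt decomposition, with all $\lambda_i>0$. Let $s$ be its entropy and put $P=\sum_i\proj{ii}$.

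{\bf Claim~3}: Let $\rho=(1-\eps)\psi+\eps\tau$, where $0<\eps<1/2$ and the state $\tau$ is orthogonal to $\psi$. Put $w=\Tr(P\tau)$. If $\rho+rG\to y\psi$, then
\begin{equation}
r+(1-y)s\ \ge\ w\,\eps\log\frac1\eps-\eps\log\frac{4D}{\lambda_{\min}}.\label{lower}
\end{equation}

{\it Proof}: Across the split, $G$ is one ebit and $\psi$ can be concentrated into $s$ ebits. The relative entropy of entanglement is subadditive and bounds the distillable entanglement \cite{Rains}. So $ys\le r-S(\rho)-\Tr(\rho\log\sigma)$ for every $\sigma$ separable across the split. Take
\[
\sigma=(1-\eps)\sum_i\lambda_i\proj{ii}+\eps I/D .
\]
Its eigenvalue on $\ket{ii}$ is at least $(1-\eps)\lambda_i$, and its other eigenvalues equal $\eps/D$. Using $-\log(1-\eps)\le2\eps$, we find
\[
-\Tr(\rho\log\sigma)\le s+\eps\log\frac1{\lambda_{\min}}+2\eps+(1-w)\eps\log\frac D\eps .
\]
Finally, $S(\rho)\ge h(\eps)\ge\eps\log(1/\eps)$.~Q.E.D.

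Since $P$ has rank at least two, there is always a $\tau$ with $w=1$. Thus, for {\it every} fixed entangled $\psi$, the worst-case cost of attaining yield $1-2\eps$ is $\eps\log(1/\eps)+O(\eps)$. Allowing any other yield of the form $1-O(\eps)$ does not lower the leading term. To this order, every entangled state is exactly as expensive to repair as a Bell pair.

\section{Purification of an arbitrary mixed state}

We now allow any amount of noise and ask for more. Let $\ket\Psi_{AR}$ be a purification of $\rho$. We regard it as an $N$-party state in which Alice holds $R$. At the start, the purifying system is an environment $E$ that takes no part in the protocol.

\subsection{The permutation hashing protocol}

{\bf Claim~4}: For every $N$-party state $\rho$,
\begin{equation}
\rho+2S(\rho)\,G\ \to\ \Psi .\label{main}
\end{equation}
Moreover, for every finite decomposition $\rho=\sum_i\nu_i\phi_i$ into pure states, $\rho+2S(\rho)G\to\sum_i\nu_i\phi_i$. That is, the parties obtain $\nu_in-o(n)$ copies of each $\phi_i$ in known positions.

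Purifications differ by an isometry on $R$. So we may take $R$ and $E$ to have the dimension of the support $\mathcal H$ of $\rho$. Let $U_\pi$ permute the $n$ copies of $A$ according to $\pi$. It is a product of local permutations. Fix $\gamma>0$ and put $M=2^{\lceil n(2S(\rho)+3\gamma)\rceil}$. The protocol is as follows.

\begin{enumerate}
\item Alice prepares a register $C$ in the state $M^{-1/2}\sum_c\ket c$. With $\log M$ GHZ states, the parties apply $U_{\pi_c}$ controlled by $C$, for suitable permutations $\pi_1,\ldots,\pi_M$.
\item Alice applies a local decoding channel from $C$ to $R^n$.
\item The parties teleport $\lfloor\sqrt n\rfloor$ copies to Alice. She measures them and, depending on the outcome, applies the same unitary to each remaining copy of $R$.
\item They remove the remaining errors by Claim~1.
\end{enumerate}

{\it Proof}: We first choose the permutations. Write $\ket\Psi_{AE}=\sum_i\sqrt{p_i}\ket{\psi_i}\ket i$ in Schmidt form. Put $\ket{v_\pi}=(U_\pi\otimes I)\ket\Psi_{AE}^{\otimes n}$, and let $\bar v$ be the average of the projectors $v_\pi$ over all $\pi$.

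Call a string $x$ typical if $p_{x_1}\cdots p_{x_n}\ge2^{-n(S(\rho)+\gamma)}$. The typical set is permutation invariant and has probability $1-o(1)$. Let $\ket{v'_\pi}$ be the projection of $\ket{v_\pi}$ onto the span of the vectors $\ket{\psi_{x'}}\ket x$ with $x$ and $x'$ typical. This space has dimension $K\le2^{2n(S(\rho)+\gamma)}$, and $\|v_\pi-v'_\pi\|_1=o(1)$ uniformly in $\pi$. Let $\bar v'$ be the average of the $v'_\pi$. For independent uniform $\pi_c$,
\[
\mathbb E\,\Big\|\frac1M\sum_cv'_{\pi_c}-\bar v'\Big\|_2^2\le\frac1M .
\]
The expected trace norm is therefore at most $\sqrt{K/M}=o(1)$. We fix permutations for which
\begin{equation}
\Big\|\frac1M\sum_cv_{\pi_c}-\bar v\Big\|_1=o(1).\label{cover}
\end{equation}

After step~1, the state of $CA^nE^n$ is the pure state $M^{-1/2}\sum_c\ket c\ket{v_{\pi_c}}$. By (\ref{cover}) and Uhlmann's theorem, Alice can produce any prescribed extension of $\bar v$, up to error $o(1)$, by acting on $C$ alone.

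The extension we want comes from the random purification channel \cite{TWZ}. We derive the two properties that we need. Schur-Weyl duality gives
\[
\mathcal H^{\otimes n}=\bigoplus_\alpha\mathcal Q_\alpha\otimes\mathcal P_\alpha,\qquad
R^{\otimes n}=\bigoplus_\alpha\mathcal Q'_\alpha\otimes\mathcal P'_\alpha .
\]
Here the $\mathcal Q$'s carry inequivalent irreducible representations of the unitary group, and the $\mathcal P$'s of the symmetric group. The symmetric subspace of $(\mathcal H\otimes R)^{\otimes n}$ is $\bigoplus_\alpha\mathcal Q_\alpha\otimes\mathcal Q'_\alpha\otimes\ket{\Phi_\alpha}$, with $\Phi_\alpha$ maximally entangled on $\mathcal P_\alpha\otimes\mathcal P'_\alpha$. Let $\Pi_\alpha$ project onto $\mathcal Q_\alpha\otimes\mathcal P_\alpha$, and define the channel
\[
\Lambda(X)=\bigoplus_\alpha\Tr_{\mathcal P_\alpha}(\Pi_\alpha X\Pi_\alpha)
\otimes\frac{I_{\mathcal Q'_\alpha}}{\dim\mathcal Q'_\alpha}\otimes\Phi_\alpha .
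\]
By Schur's lemma,
\begin{equation}
\Tr_{R^n}\Lambda(X)=\frac1{n!}\sum_\pi U_\pi XU_\pi^\dagger .\label{twirl}
\end{equation}
Next, with $\ket{\Psi_U}=(I\otimes U)\ket\Psi_{AR}$ and Haar measure $dU$,
\begin{equation}
\Lambda(\rho^{\otimes n})=\int\Psi_U^{\otimes n}\,dU .\label{random}
\end{equation}
Indeed, the right side is supported on the symmetric subspace and commutes with every $U^{\otimes n}$ acting on $R^n$. So it has the form $\bigoplus_\alpha X_\alpha\otimes(I/\dim\mathcal Q'_\alpha)\otimes\Phi_\alpha$. Its marginal on $A^n$ is $\rho^{\otimes n}$, which forces $X_\alpha=\Tr_{\mathcal P_\alpha}(\Pi_\alpha\rho^{\otimes n}\Pi_\alpha)$.

By (\ref{twirl}), $(\Lambda\otimes\mathrm{id}_{E^n})(\Psi_{AE}^{\otimes n})$ is an extension of $\bar v$. Alice produces it in step~2. The state of $A^nR^n$ is then within $o(1)$ of (\ref{random}).

We may thus analyze step~3 on (\ref{random}), where the copies are independent given $U$. Tomography on $\lfloor\sqrt n\rfloor$ of them gives an estimate whose distance from $\Psi_U$ tends to zero in probability, uniformly in $U$. Alice chooses $\hat U$ so that $\Psi_{\hat U}$ is closest to the estimate, and applies $\hat U^{-1}$. The remaining $n-o(n)$ copies have mean error $o(1)$ relative to $\Psi$. The cost so far is $\log M+O(\sqrt n)$. Since $\gamma$ is arbitrary, Claim~1 gives (\ref{main}).

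For the last statement, take the purification $\sum_i\sqrt{\nu_i}\ket{\phi_i}\ket i$. Alice measures each $R$ and announces the outcome.~Q.E.D.

{\bf Remark 1:} Suppose that the parties hold many copies of a known pure state, and one party loses the same $k$ qubits from each copy. By Claim~4, they can restore all but a vanishing fraction of the copies with $2k$ GHZ states each. This holds however large the state is, and although no error-correcting encoding was applied beforehand.

\subsection{The factor two is necessary}

For two parties, $S(\rho)$ ebits suffice in (\ref{main}). Preparing $\Psi$ from scratch costs $S(\rho_{A_2})$ ebits, and the hashing inequality \cite{DW} extracts $S(\rho_{A_2})-S(\rho)$ of them from $\rho$ whenever this is positive. One might therefore expect the factor $2$ to be an artifact of our protocol. It is not.

{\bf Claim~5}: For every integer $t\ge2$ there is a state $\rho$ of $N=t^2+1$ parties, with $S(\rho)=1$, for which $\rho+rG\to\Psi$ implies
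\[
r\ge1+(1-1/t)^2 .
\]
Hence no constant smaller than $2$ makes (\ref{main}) valid for all $N$.

{\it Proof}: Let $B$ be a random set of parties that contains each party with probability at least $\kappa\ge0$. For an $N$-party state $\omega$ define
\[
\mu(\omega)=\mathbb E_B\,S(\omega_B)-\kappa S(\omega).
\]
Related entropy combinations appear in multi-terminal key agreement \cite{CN} and in multi-partite squashed entanglement \cite{Yang}. Note that $\mu$ is additive on tensor products and that $\mu(G)\le1$.

Suppose party $j$ performs a measurement with one Kraus operator per outcome. Purify $\omega$ by $E$. The total state remains pure given the outcome. Let $\Delta(X)$ be the average decrease in the entropy of a subsystem $X$. If $X$ does not contain party $j$, then $\Delta(X)$ is the Holevo information of $X$ about the outcome. It is therefore nonnegative and increases with $X$. This gives $\Delta(B)\ge0$ when $j\notin B$, and
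\[
\Delta(B)=\Delta(B^cE)\ge\Delta(E)=\Delta(A)\ge0
\]
when $j\in B$. Hence $\mathbb E_B\Delta(B)\ge\kappa\Delta(A)$, so $\mu$ does not increase on average.

Every LOCC protocol can be refined into such measurements without changing its average output. One announces all Kraus indices and measures each discarded system in a basis. If the average output is within $o(1)$ of the pure state $\Psi^{\otimes(n-o(n))}$, then so are the individual branches, on average. By Fannes' inequality their average value of $\mu$ is $n\mu(\Psi)+o(n)$. Thus $\rho+rG\to\Psi$ implies
\begin{equation}
r\ge\mu(\Psi)-\mu(\rho).\label{mono}
\end{equation}

Now place $t^2$ parties on a $t\times t$ grid, with one qubit each. Alice is an additional party who initially holds nothing. For $z=0,1$, let $\ket{\bar z}$ be the state in which each row holds $(\ket{0\cdots0}+(-1)^z\ket{1\cdots1})/\sqrt2$. These are the codewords of Shor's CSS code \cite{Shor}. Take
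\[
\rho=\frac{\proj{\bar0}+\proj{\bar1}}2,\qquad
\ket\Psi=\frac{\ket{\bar0}\ket0_R+\ket{\bar1}\ket1_R}{\sqrt2}.
\]

Choose a row and a column independently and uniformly. Let $B$ consist of Alice and all grid parties lying in neither. We can then take $\kappa=(1-1/t)^2$. Tracing out the chosen row removes the terms of $\Psi$ that are off-diagonal in $z$. Tracing out one qubit of each other row makes the state of that row independent of $z$. So $\Psi_B=\rho_B\otimes I_R/2$, and $S(\Psi_B)=S(\rho_B)+1$ for every such $B$. Since $S(\Psi)=0$ and $S(\rho)=1$, (\ref{mono}) gives $r\ge1+\kappa$.~Q.E.D.

{\bf Remark 2:} Claim~4 also handles targets that are not eigenvectors. Let $\rho$ be at trace distance $0<\delta\le1/2$ from $\psi$, and write $\psi-\rho=\delta(\tau_+-\tau_-)$ with states $\tau_\pm$. Following the mixing idea used in \cite{SS}, consider
\[
\omega=\frac{\rho+\delta\tau_+}{1+\delta}=\frac{\psi+\delta\tau_-}{1+\delta}.
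\]
The parties obtain $(1+\delta)n-o(n)$ copies of $\omega$ by randomly interspersing $n$ copies of $\rho$ with copies of $\tau_+$ sent from Alice. This costs $\delta\ell n+o(n)$ GHZ states. Also, $S(\omega)\le h(\delta)+\delta\log D$. Applying Claim~4 to the second decomposition of $\omega$ gives $\rho+O(\delta\log(D/\delta))\,G\to\psi$.

\section{Distillation, conference key agreement and secret sharing from noisy states alone}

The GHZ states consumed above can be made from part of the output, as in breeding \cite{BBPSSW}. We need only show that the process can be started.

{\bf Claim~6}: Suppose that $\rho+rG\to y\phi$, where $\phi$ is pure and $y\,g(\phi)>r$. Then
\[
Y(\rho,\phi)\ge y-r/g(\phi),\qquad g(\rho)\ge y\,g(\phi)-r .
\]

{\it Proof}: We first show that $g(\rho)>0$. For some $n$ and some $k>m$, LOCC maps $\rho^{\otimes n}\otimes G^{\otimes m}$ to a state with fidelity above $1/2$ with $G^{\otimes k}$. Replace $G^{\otimes m}$ by a shared uniformly random $m$-bit string $\sigma$, which is free. Since $G^{\otimes m}\le2^m\sigma$, the fidelity still exceeds $2^{-m-1}\ge2^{-k}$.

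For any $j>1$, let all parties except Alice and $j$ measure along $X$, and let Alice correct the signs. The two are left with a $2^k\times2^k$ state whose fidelity with a maximally entangled state exceeds $2^{-k}$. Every such state is distillable \cite{HH}. So Alice obtains Bell pairs with each party at a positive rate, and $g(\rho)>0$.

Now take $T$ batches of $n$ copies each, and a small $\gamma>0$. Distill $(r+\gamma)n$ GHZ states from $O(n)$ further copies, with a constant independent of $T$. Use them to convert the first batch into $(y-\gamma)n$ copies of $\phi$. Convert $(r+\gamma)n/(g(\phi)-\gamma)$ of these into the GHZ states for the next batch, and continue in this way. For fixed $T$ the total error vanishes as $n\to\infty$. Letting $T\to\infty$ and then $\gamma\to0$ proves the first inequality. The second follows from $g(\rho)\ge Y(\rho,\phi)g(\phi)$.~Q.E.D.

{\bf Distillation of any pure state:} Call $\psi$ genuinely multi-partite entangled if its smallest entanglement entropy $s$, over all splits into two groups, is positive. Any two parties can then distill Bell pairs at rate at least $s$ with the help of the others \cite{HOW}. Hence $g(\psi)\ge s/(N-1)>0$. If such a $\psi$ is an eigenvector of $\rho$ with eigenvalue $1-\eps$, where $0<\eps<1/2$, Claims~2 and~6 give
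\begin{equation}
Y(\rho,\psi)\ \ge\ 1-2\eps-\frac{\eps\log(8e/\eps)}{g(\psi)} .\label{yield}
\end{equation}

White noise corresponds to $\tau=(I-\psi)/(D-1)$ in Claim~3, for which $w=(\Tr P-1)/(D-1)>0$. Combining (\ref{yield}) with (\ref{lower}) at $r=0$, the optimal yield under white noise is
\[
Y(\rho,\psi)=1-\Theta\big(\eps\log(1/\eps)\big)\qquad(\eps\to0),
\]
with constants depending on $\psi$. For the three-qubit W state, $g\ge\log(3/2)$ by \cite[Theorem 1.1]{VC}. Substituting this into (\ref{yield}) gives the figures quoted in the Introduction.

{\bf Conference key agreement and secret sharing:} By Claims~4 and~6, and because Alice may discard $R$, every state satisfies
\begin{equation}
g(\Psi)-2S(\rho)\ \le\ g(\rho)\ \le\ g(\Psi).\label{sandwich}
\end{equation}
So every GHZ distillation protocol for pure states, however interactive, gives one for mixed states at a loss of at most $2S(\rho)$. This complements the direct mixed-state protocols of Salek and Winter \cite{SW}.

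Assume that all parties follow the protocol. The distilled state is nearly pure, so it is decoupled from an eavesdropper who holds $E^n$ and the public messages. Measuring it along $Z$ gives a conference key. Measuring it along $X$ gives Alice a secret that the other parties can recover only all together \cite{HBB}. Both tasks of \cite{CL} can therefore be carried out at the rate on the left of (\ref{sandwich}), whenever it is positive.

\noindent{\bf Implementation.} A round of swap hashing uses only GHZ states, local controlled swaps and single-qubit operations. It requires knowledge of $\Tr\rho^2$ but not of $\psi$. A description of the target is first needed in Claim~1. Our protocols do require quantum memories, unlike the prepare-and-measure schemes of \cite{CL}, and we make no claim about the computational efficiency of decoding.

Two constants remain undetermined. Claim~5 concerns the purification. For producing a prescribed pure-state ensemble at high noise, we do not know whether the factor $2$ in Claim~4 can be lowered. Also, although the leading term of the worst-case GHZ cost is now known for every entangled state, our bounds fix the leading loss of unassisted yield, in general, only up to a state-dependent constant.

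\end{document}
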